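\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\SetKwInOut{Init}{Initialization}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\oi}[2]{\left]#1,#2\right[}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\diam}{diam}

\title{A short convergence proof for H\"olderian backtracking\\ in min-max and min-min problems}
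\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bolte, Glaudin, Pauwels and Serrurier showed that their Backtrack H\"older method for semi-algebraic min-max problems backtracks finitely often and converges to a critical point whenever its iterates are bounded. We give a shorter and more elementary proof of the full theorem, including its explicit bound on the cost of backtracking. The proof invokes neither the \L ojasiewicz gradient inequality nor the H\"older regularity of semi-algebraic maps. The line search is handled through the signs of polynomials in two variables, and the length of the sequence is compared directly with that of a single curve. Beyond calculus, we quote only the Tarski--Seidenberg theorem and the monotonicity theorem in one variable.
\end{abstract}

\section{Introduction}

Training a generative adversarial network \cite{Good14} leads to a nonconvex problem of the form
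\begin{equation}\label{e:pb}
\min_{x\in\R^d}\max_{y\in\Y}L(x,y).
\end{equation}
When the inner problem can be solved, one may alternate a best response with a gradient step:
\[
y_n=\argmax_{y\in\Y}L(x_n,y),\qquad x_{n+1}=x_n-\gamma_n\nabla_xL(x_n,y_n).
\]
Choosing $\gamma_n$ is delicate, because the gradient of the value function $g=\max_{y\in\Y}L(\cdot,y)$ need not be locally Lipschitz. One remedy is to assume strong concavity in $y$, see e.g.\ \cite{Ma26}. Another is the \emph{Backtrack H\"older} method of Bolte, Glaudin, Pauwels and Serrurier \cite{BGPS20}.\footnote{The journal version is \cite{BGPS23}. Statement numbers and comparisons refer to the 2020 preprint.} Its step is a constant times a power of the gradient norm, and a single counter $k_n$ tunes both the constant and the power. Their main result \cite[Theorem~3.1]{BGPS20} concerns semi-algebraic problems with a unique and continuous best response. It states that along a bounded run the counter is bounded and the iterates converge to a critical point.

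The original proof imports two results on semi-algebraic functions of several variables. The first is the \L ojasiewicz gradient inequality \cite{Loja65,Kurd98}, which gives convergence after a concavity estimate and a trapping induction, as in \cite{Absi05,Atto13}. The second is the local H\"older regularity of continuous semi-algebraic maps, which bounds the counter through a descent lemma near the limit. The trapping induction can be avoided with uniform versions of the gradient inequality \cite{Bolt14,Josz23}, but that inequality remains an input in every version of the argument known to us.

\paragraph{A cusp and a curve}
We replace the two imported results, and the arguments built on them, by two direct observations.

First, plot each step size $t$ rejected by the line search against the gradient norm $r$ at which it is rejected, for points in a fixed ball. This gives a semi-algebraic subset of the plane. A thin enough cusp $\{0<r<\varepsilon,\ 0<t<r^q\}$ lies entirely inside or entirely outside such a set, and continuity of the gradient excludes the first case. A rejection with a large counter would produce a point of the cusp. Hence the counter is bounded.

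Second, select on each level set a point where the gradient is smallest. Up to a fixed factor, each late step of the method is no longer than the piece of this curve lying between the same two levels. Near the limiting level the coordinates of the curve are monotone, so these bounds telescope.

The curve is known as the \emph{talweg}, see \cite{Bego26} for its history. Differentiating along it is the central idea of Kurdyka's proof of the gradient inequality \cite{Kurd98}, and we borrow it from there. It bounds the length of continuous trajectories in \cite{DAcu21,Dani17}, and its relation to gradient inequalities and gradient sequences is studied in \cite{Bolt10}. Our saving comes from applying it straight to the iterates, without constructing an exponent or a concave desingularizing function. The property of cusps is also classical: it is an elementary planar instance of polynomial growth, see \cite[Section~2.6]{Boch98}. Here it is applied to the test of the line search itself. Both facts are proved in full below.

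\paragraph{Contributions}
\begin{itemize}
\item We prove \cite[Theorem~3.1]{BGPS20} and its counterpart for minimization \cite[Theorem~2.9]{BGPS20} from two short lemmas. The two theorems we quote are already needed for the proof of the gradient inequality in \cite{Kurd98}.
\item No localization at a cluster point is needed. For given data and parameters, the bound on the counter depends only on a ball containing the iterates.
\item With $\bar k=\sup_nk_n$, the rate $O(n^{-1/(2+\rho\bar k)})$ of \cite{BGPS20} for the smallest gradient norm becomes $O(n^{-1/(1+\rho\bar k)})$. We read it off the finite length of the sequence, as Josz does in \cite{Josz23} for step sizes bounded away from zero.
\end{itemize}

\section{Diagonal backtracking for semi-algebraic functions}

Norms are Euclidean. The two quoted theorems are stated in Appendix~\ref{app:sa}. The proofs are in Appendix~\ref{app:proofs} and the two lemmas in Appendix~\ref{app:lemmas}.

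\subsection{Framework: semi-algebraic data and a continuous best response}

\begin{assumption}[Data]\label{a:data}
The function $L\colon\R^d\times\R^{d'}\to\R$ is $C^1$ and semi-algebraic. The set $\Y\subset\R^{d'}$ is nonempty, closed and semi-algebraic.
\end{assumption}

\begin{assumption}[Best response]\label{a:best}
For each $x\in\R^d$, the function $L(x,\cdot)$ has exactly one maximizer $p(x)$ over $\Y$, and the map $p$ is continuous.
\end{assumption}

These are the hypotheses of \cite{BGPS20}, except that we do not require $\nabla_xL$ to be locally Lipschitz. The following form of Danskin's formula \cite{Dans66} reduces \eqref{e:pb} to a smooth minimization problem.

\begin{proposition}[The value function]\label{p:g}
Under Assumptions~\ref{a:data} and~\ref{a:best}, the function $g=\max_{y\in\Y}L(\cdot,y)$ is semi-algebraic and $C^1$, with $\nabla g(x)=\nabla_xL(x,p(x))$ for all $x\in\R^d$.
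\end{proposition}

\subsection{Rejected steps and the Backtrack H\"older gradient method}

Let $f\colon\R^d\to\R$ be $C^1$, and fix $\delta,\alpha\in\oi01$ and $\gamma,\rho>0$. We call a step size $t\ge0$ \emph{rejected at $x$} if
\[
f(x-t\nabla f(x))>f(x)-\delta t\|\nabla f(x)\|^2,
\]
and \emph{accepted at $x$} otherwise. The method \cite[Algorithm~2]{BGPS20} tries the step sizes
\[
t_k(x)=\gamma\alpha^k\min\{1,\|\nabla f(x)\|^{\rho k}\},\qquad k\in\N=\{0,1,\dots\},
\]
with the convention $0^0=1$.

\begin{algorithm}[ht]
\caption{Backtrack H\"older gradient method \cite{BGPS20}}\label{algo:f}
\Init{$x_0\in\R^d$, $k_{-1}=0$}
\For{$n=0,1,\dots$}{
$k=k_{n-1}$\;
\lWhile{$t_k(x_n)$ is rejected at $x_n$}{$k=k+1$}
$k_n=k$,\quad $\gamma_n=t_{k_n}(x_n)$,\quad $x_{n+1}=x_n-\gamma_n\nabla f(x_n)$\;
}
\end{algorithm}

\paragraph{What a rejection implies}
Suppose that $t$ is rejected at $x$, and put $r=\|\nabla f(x)\|$. Then $t>0$, $r>0$, and
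\[
(1-\delta)tr^2<f(x-t\nabla f(x))-f(x)+tr^2
=t\int_0^1\big\langle\nabla f(x)-\nabla f(x-st\nabla f(x)),\nabla f(x)\big\rangle\,ds .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:rej}
(1-\delta)\,r<\int_0^1\big\|\nabla f(x)-\nabla f(x-st\nabla f(x))\big\|\,ds .
\end{equation}

\begin{theorem}[Convergence for $C^1$ semi-algebraic functions]\label{t:f}
Apply Algorithm~\ref{algo:f} to a $C^1$ semi-algebraic function $f\colon\R^d\to\R$.
\begin{enumerate}
\item\label{t:f1} For each closed ball $K$ there is $k_K\in\N$ such that $t_k(x)$ is accepted at $x$ for all $x\in K$ and $k\ge k_K$. In particular every while loop terminates, and $\bar k=\sup_nk_n$ is finite if $(x_n)_{n\in\N}$ is bounded.
\item\label{t:f2} If $(x_n)_{n\in\N}$ is bounded, then $(f(x_n))_{n\in\N}$ is nonincreasing and convergent, $\sum_n\|x_{n+1}-x_n\|<+\infty$, and $x_n$ tends to a point $x^*$ with $\nabla f(x^*)=0$. Moreover,
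\[
\min_{0\le i\le n}\|\nabla f(x_i)\|=O\big(n^{-1/(1+\rho\bar k)}\big).
\]
\item\label{t:f3} Let $\beta>0$ and $\nu\in\left]0,1\right]$. If $\|\nabla f(x)-\nabla f(x')\|\le\beta\|x-x'\|^\nu$ for all $x,x'\in\R^d$, then $\sup_nk_n\le\lceil\kappa\rceil$, where
\begin{equation}\label{e:kappa}
\kappa=\frac1\nu\max\left\{\frac{\log\left(\frac{(1-\delta)(\nu+1)}{\gamma^\nu\beta}\right)}{\log\alpha},\ \frac{1-\nu}{\rho}\right\}.
\end{equation}
\end{enumerate}
\end{theorem}

\section{Convergence for min-max problems}

Algorithm~\ref{algo:L} is \cite[Algorithm~3]{BGPS20}, with its inner loop written in repeat--until form.

\begin{algorithm}[ht]
\caption{Monotone Backtrack H\"older for min-max \cite{BGPS20}}\label{algo:L}
\KwIn{$\delta,\alpha\in\oi01$ and $\gamma,\rho>0$}
\Init{$x_0\in\R^d$, $y_0=p(x_0)$, $k_{-1}=0$}
\For{$n=0,1,\dots$}{
$w_n=\nabla_xL(x_n,y_n)$,\quad $k=k_{n-1}-1$\;
\Repeat{$L(x,y)\le L(x_n,y_n)-\delta t\|w_n\|^2$}{
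$k=k+1$,\quad $t=\gamma\alpha^k\min\{1,\|w_n\|^{\rho k}\}$\;
$x=x_n-tw_n$,\quad $y=p(x)$\;
}
$k_n=k$,\quad $x_{n+1}=x$,\quad $y_{n+1}=y$\;
}
\end{algorithm}

\begin{theorem}[{Bolte, Glaudin, Pauwels, Serrurier \cite[Theorem~3.1]{BGPS20}}]\label{t:L}
Under Assumptions~\ref{a:data} and~\ref{a:best}, Algorithm~\ref{algo:L} is well defined. If $(x_n)_{n\in\N}$ is bounded, then:
\begin{enumerate}
\item $\sup_nk_n<+\infty$.
\item $(x_n,y_n)$ tends to a point $(x^*,y^*)\in\R^d\times\Y$ such that
\[
\nabla_xL(x^*,y^*)=0\qquad\text{and}\qquad y^*=\argmax_{y\in\Y}L(x^*,y).
\]
\item If $\nabla g$ is H\"older on $\R^d$ with constant $\beta>0$ and exponent $\nu\in\left]0,1\right]$, then $\sup_nk_n\le1+\kappa$, with $\kappa$ as in \eqref{e:kappa}.
\end{enumerate}
\end{theorem}

\begin{remark}[Min-min problems]
Suppose instead that $p(x)$ is the unique minimizer of $L(x,\cdot)$ over $\Y$ and that $p$ is continuous. Proposition~\ref{p:g} applied to $-L$ shows that $g=\min_{y\in\Y}L(\cdot,y)$ is semi-algebraic and $C^1$, with the same gradient formula. Theorem~\ref{t:L} and its proof then hold with argmin in place of argmax.
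\end{remark}

\appendix

\section{Semi-algebraic material}\label{app:sa}

\begin{definition}[Semi-algebraicity]
A subset of $\R^m$ is \emph{semi-algebraic} if membership in it is determined by the signs ($+$, $-$ or $0$) of finitely many real polynomials. A map is semi-algebraic if its graph is.
\end{definition}

\begin{theorem}[{Tarski--Seidenberg \cite[Section~2.2]{Boch98}}]\label{t:ts}
A set defined by a finite formula built from semi-algebraic conditions, logical connectives, and quantifiers over real variables is semi-algebraic.
\end{theorem}

In particular, if $f$ is differentiable and semi-algebraic, then $\nabla f$ is semi-algebraic, since the definition of the derivative is such a formula.

\begin{theorem}[{Monotonicity \cite[4.1]{Drie96}}]\label{t:mono}
If $h\colon\oi ac\to\R$ is semi-algebraic, then for some $b\in\oi ac$ it is $C^1$ and monotone (possibly constant) on $\oi ab$.
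\end{theorem}

\section{Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:g}}]
The function $g$ is semi-algebraic by Theorem~\ref{t:ts}. By optimality of $p(x+h)$ and of $p(x)$,
\[
L(x+h,p(x))-L(x,p(x))\le g(x+h)-g(x)\le L(x+h,p(x+h))-L(x,p(x+h)).
\]
By the mean value theorem, each outer term has the form $\langle\nabla_xL(\xi,y),h\rangle$ with $\xi\in[x,x+h]$ and $y\in\{p(x),p(x+h)\}$. Since $\nabla_xL$ and $p$ are continuous, both equal $\langle\nabla_xL(x,p(x)),h\rangle+o(\|h\|)$. Thus $\nabla g(x)=\nabla_xL(x,p(x))$, which is continuous in $x$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:f}}]
\ref{t:f1}: The set
\[
S=\big\{(\|\nabla f(x)\|,t)\ :\ x\in K,\ t\text{ is rejected at }x\big\}\subset\oi0{+\infty}^2
\]
is semi-algebraic by Theorem~\ref{t:ts}. On bounded sets $\nabla f$ is bounded and uniformly continuous, so the right side of \eqref{e:rej} tends to $0$ with $t$, uniformly in $x\in K$. Hence for each $\varepsilon>0$ there is $\eta>0$ such that
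\begin{equation}\label{e:small}
(r,t)\in S\ \text{ and }\ t<\eta\quad\Longrightarrow\quad r<\varepsilon .
\end{equation}
In particular $S$ contains no segment $\{r\}\times\oi0{r^q}$ with $r>0$. The cusp $C=\{0<r<\varepsilon,\ 0<t<r^q\}$ given by Lemma~\ref{l:cusp} is therefore disjoint from $S$.

Take $\eta$ as in \eqref{e:small} for this $\varepsilon$, and let $k$ be any integer so large that $\gamma\alpha^k<\min\{1,\eta\}$ and $\rho k\ge q$. Suppose that $t_k(x)$ is rejected at some $x\in K$, and put $r=\|\nabla f(x)\|$. Since $t_k(x)<\eta$, we have $r<\varepsilon<1$, and so $t_k(x)=\gamma\alpha^kr^{\rho k}<r^q$. Thus $(r,t_k(x))\in S\cap C$, a contradiction.

This proves the existence of $k_K$. Applied to a ball containing $x_n$, it shows that the $n$th while loop terminates. If $K$ contains all the iterates, the counter, which starts at $0$, never passes $k_K$.

\medskip
\ref{t:f2}: Put $v_n=f(x_n)$ and $r_n=\|\nabla f(x_n)\|$. Since $\gamma_n$ is accepted at $x_n$ and $k_n\le\bar k$,
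\begin{equation}\label{e:dec}
v_n-v_{n+1}\ge\delta\gamma_nr_n^2,\qquad \gamma_n\ge\gamma\alpha^{\bar k}\min\{1,r_n^{\rho\bar k}\}.
\end{equation}
The bounded sequence $(v_n)$ is thus nonincreasing and convergent, and \eqref{e:dec} forces $r_n\to0$. If some $r_n$ vanishes, the iterates are constant from then on and all claims hold. Otherwise $(v_n)$ is strictly decreasing, and Lemma~\ref{l:talweg} gives
\[
\sum_n\|x_{n+1}-x_n\|=\sum_n\gamma_nr_n\le\frac1\delta\sum_n\frac{v_n-v_{n+1}}{r_n}<+\infty .
\]
So $x_n$ tends to some $x^*$, and $\nabla f(x^*)=0$ because $r_n\to0$. Finally, $\gamma_nr_n\ge\gamma\alpha^{\bar k}r_n^{1+\rho\bar k}$ for large $n$. Hence $\sum_ir_i^{1+\rho\bar k}$ is finite. This sum bounds $(n+1)\min_{i\le n}r_i^{1+\rho\bar k}$, which gives the rate.

\medskip
\ref{t:f3}: Put $c=(1-\delta)(\nu+1)/\beta$, let $x\in\R^d$ and $r=\|\nabla f(x)\|$. If $t$ is rejected at $x$, then \eqref{e:rej} gives $(1-\delta)r<\beta(tr)^\nu/(\nu+1)$, that is, $t^\nu>c\,r^{1-\nu}$. On the other hand, $k\ge\kappa$ means that $(\gamma\alpha^k)^\nu\le c$ and $\rho k\nu\ge1-\nu$. For such $k$,
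\[
t_k(x)^\nu\le c\min\{1,r^{\rho k\nu}\}\le c\,r^{1-\nu},
\]
so $t_k(x)$ is accepted at $x$. Since $\kappa\ge0$, the counter never passes $\lceil\kappa\rceil$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:L}}]
Algorithm~\ref{algo:L} evaluates $L$ and $\nabla_xL$ only at pairs $(x,p(x))$, where they equal $g(x)$ and $\nabla g(x)$ by Proposition~\ref{p:g}. It is therefore Algorithm~\ref{algo:f} for the $C^1$ semi-algebraic function $g$. Theorem~\ref{t:f} shows that it is well defined, proves (i) and (iii), and gives $x_n\to x^*$ with $\nabla g(x^*)=0$. By continuity, $y_n=p(x_n)$ tends to $y^*=p(x^*)$, and $\nabla_xL(x^*,y^*)=\nabla g(x^*)=0$.
\end{proof}

\section{Lemmas}\label{app:lemmas}

\begin{lemma}[Thin cusps]\label{l:cusp}
Let $S\subset\R^2$ be semi-algebraic. There are $\varepsilon\in\oi01$ and an integer $q\ge1$ such that the cusp $C=\{(r,t):0<r<\varepsilon,\ 0<t<r^q\}$ is contained in $S$ or disjoint from $S$.
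\end{lemma}

\begin{proof}
Write each nonzero polynomial in a description of $S$ as
\[
P(r,t)=t^j\big(A(r)+tB(r,t)\big),
\]
with polynomials $A\neq0$ and $B$, and let $ar^i$, $a\ne0$, be the term of lowest degree of $A$. Choose $q$ larger than all the exponents $i$ that occur. Then $P(r,t)=t^jr^i(a+O(r))$ as $r\downarrow0$, uniformly for $0<t<r^q$. For small $\varepsilon$, each of these finitely many polynomials thus has constant sign on $C$.
\end{proof}

The next lemma uses Kurdyka's curve \cite{Kurd98}.

\begin{lemma}[Comparison with the talweg]\label{l:talweg}
Let $f\colon\R^d\to\R$ be $C^1$ and semi-algebraic, and let $(x_n)_{n\in\N}$ be bounded. Suppose that $v_n=f(x_n)$ is strictly decreasing, and that $r_n=\|\nabla f(x_n)\|$ is positive and tends to $0$. Then
\[
\sum_n\frac{v_n-v_{n+1}}{r_n}<+\infty .
\]
\end{lemma}

\begin{proof}
Let $K$ be a closed ball containing the sequence, and let $\ell=\lim v_n\in\R$. For $v\in\oi\ell{v_0}$, the compact set $\{u\in K:f(u)=v\}$ is nonempty by the intermediate value theorem. Let $z(v)$ be the point of this set at which $(\|\nabla f(u)\|,u_1,\dots,u_d)$ is lexicographically smallest, and put $m(v)=\|\nabla f(z(v))\|$. The functions $m,z_1,\dots,z_d$ are semi-algebraic by Theorem~\ref{t:ts}. By Theorem~\ref{t:mono}, they are $C^1$ and monotone on a common interval $\oi\ell b$. Fix $N$ with $v_N<b$.

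For $n\ge N$, minimality gives $0\le m(v_n)\le r_n$. The nonnegative monotone function $m$ thus tends to $0$ at $\ell$, so it is nondecreasing on $\oi\ell b$. Differentiating the identity $f(z(v))=v$, we obtain for $n\ge N$ and $v\in[v_{n+1},v_n]$
\[
1=\langle\nabla f(z(v)),z'(v)\rangle\le m(v)\,\|z'(v)\|\le r_n\sum_{i=1}^d|z_i'(v)| .
\]
Each $z_i$ is monotone, so integration over $[v_{n+1},v_n]$ yields
\[
\frac{v_n-v_{n+1}}{r_n}\le\sum_{i=1}^d|z_i(v_n)-z_i(v_{n+1})| .
\]
For the same reason the right side telescopes over $n\ge N$, and its sum is at most $d\,\diam K$.
\end{proof}

\end{document}
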